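# Optimality of Macro Decompositions for Latent Multi-Hop Recall: Depth, Entry Size, and Addressing

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a memory skip hops more cheaply than by tabulating the paths it skips? We determine the storage needed to answer $k$-hop queries with $t\le k$ memory reads, on random graphs with $n$ entities per type and $R$ relations per hop. The encoding is arbitrary, and the reader need not follow a witness path. If the reader computes the address of each entry, the optimum is $\Theta(nR^{\lceil k/t\rceil})$ words at every constant accuracy. This is the charge of the balanced macro decomposition. When $t$ divides $k$ and the error vanishes, even its leading constant is optimal. If instead the reader retrieves the best-scoring entry, as a key–value memory does, macros can be beaten. With $m$ words per entry, the optimum is then $\Theta(n\max\{R^{\lceil k/t\rceil}/m,\ R^{\lceil k/(2t)\rceil}\})$. The lower bounds are unconditional for fixed $k$ when $R$ and $m$ are at most a small power of $n$. The leading constant requires both to be subpolynomial and $R$ to grow.

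## 1 Introduction

A memory that stores single facts answers a $k$-hop query with $k$ successive lookups. It can use fewer by storing *macros*, the precomputed endpoints of longer relation strings. Anonymous (2027) builds a theory of parametric capacity on the number $H_k^{\mathcal D}$ of entries in a macro decomposition $\mathcal D$. That paper also finds experimentally that macros help trained memories mainly by reducing the number of lookups.

This raises the question of whether macros are the cheapest way to remove lookups. The lower bound in that paper cannot decide it, because it assumes that the memory resolves a witness slot by slot, with one macro-fact per entry. A memory could instead store sums of answers, hash together unrelated parts of the query, or place many facts in one entry. Counting arguments cannot decide it either, since the macro tables are much larger than the graph they encode.

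We answer the question for the full chain workload, allowing all of these possibilities.

1. **Macros are optimal for addressed reads.** Theorem 2 shows that $t$ reads require $\Omega(nR^{\lceil k/t\rceil})$ words, with no saving from larger entries. If $t\mid k$, the macro charge is the optimum up to a factor $1+o(1)$.
2. **Content addressing beats macros.** Theorem 1 gives key–value entries of $m$ words that each resolve $\Theta(m^2)$ macro-facts. This can halve the exponent of $R$. Remark 8 of Anonymous (2027) raises the possibility of entries that resolve many macro-facts but gives no construction.
3. **No further saving is possible.** Theorem 3 matches that construction at every depth and entry size, for arbitrary score functions.

## 2 Related Work

The closest capacity results are Theorem 2 of Anonymous (2027), which assumes witness execution, and Theorem 4.2 of Ravfogel et al. (2026), a counting bound of at most the order of the graph's description length. Ravfogel et al. also store an entity's entire out-tree in its embedding. Our entries pair part of an out-tree with part of an in-tree, in the spirit of 2-hop covers (Cohen et al., 2003). Macro tables are known in pattern matching as multi-stride automata (Brodie et al., 2006).

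Our addressed model is the cell-probe model. The closest bound we know there for following paths is due to Pătraşcu (2011): reachability in butterfly subgraphs with $S$ cells of $w$ bits needs $\Omega(\log n/\log(Sw/n))$ probes. This fixes the exponent of the space overhead only up to a constant factor. For our problem we obtain the exact exponent and, when $t\mid k$, the leading constant.

Our proofs borrow published bits and probe elimination (Pătraşcu & Thorup, 2006), cell sampling (Panigrahy et al., 2010; Larsen, 2012), compression of random permutations (Gennaro & Trevisan, 2000), and sampling to bound conflict lists (Clarkson & Shor, 1989). Wang & Yin (2014) point out that richness arguments and Larsen's bound also apply to certificates. Theorem 2 is false for certificates (Remark 3), so it needs an additional ingredient. Ours is a bound on how often paths that merge can read the same entry.

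## 3 A Theory of Retrieval Depth

### 3.1 Setup

A *chain corpus* has disjoint types $V_0,\dots,V_k$ of size $n$ and a bijection $f_{o,r}:V_{o-1}\to V_o$ for each layer $o\in[k]$ and relation $r\in[R]$. A *fact* of layer $o$ is a pair $(u,r)$ with *head* $u\in V_{o-1}$. Its *target* is $f_{o,r}(u)$. A query $(v_0,r_1,\dots,r_k)$ asks for the endpoint of its path from $v_0$. In a *random corpus* the bijections are independent and uniform. Logarithms are binary, and a *word* has $\lceil\log n\rceil$ bits.

**Definition 1 (Addressed and gated memories).** *A memory encodes the corpus in $M$ entries of $m$ words, and has size $P=Mm$. Its reader is a fixed procedure with unlimited computation. The reader's state consists of the query and the indices and contents of the entries read so far. After $t$ reads it outputs a vertex or $\bot$.*

- *In an* addressed *memory, the state determines the next index.*
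- *In a* gated *memory, every entry receives a score that is an arbitrary function of the state, its index and its content. The entry of highest score is read, with ties broken by index.*

Addressed memories are gated memories with indicator scores. Both models allow a separate table for each read. Retrieving the top $b$ entries counts as $b$ reads.

**Definition 2 (Sufficiency at depth $t$).** *$\mathsf{Suff}_{\rm addr}$ and $\mathsf{Suff}_{\rm gate}$ are the least sizes at which a memory of each kind is correct with probability at least $\alpha$, over a random corpus and a uniform query.*

A memory that is $\varepsilon$-faithful at coverage $\gamma$ in the sense of Anonymous (2027) has accuracy at least $\gamma-\varepsilon$. Randomized memories are covered by fixing their coins.

Throughout, $1\le t\le k$ and $\alpha\in(0,1]$ are fixed and $n\to\infty$. Implied constants depend only on $k$ and $\alpha$. The parameters $R\ge2$ and $m\ge1$ may vary with $n$. Writing $w=m\lceil\log n\rceil$ for the entry size in bits, we assume

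$$R^kw\le n^{1/20}.\tag{1}$$

Split $k=k_1+\dots+k_t$ into parts differing by at most one, and put $\ell=\lceil k/t\rceil$. Cutting every witness into blocks of these lengths gives the *balanced macro decomposition*. Its charge is

$$H^{(t)}:=n\sum_{i=1}^tR^{k_i}=\Theta(nR^\ell).$$

### 3.2 Upper bound

**Theorem 1 (Constructions).** *There are memories with $t$ reads that answer every query on every chain corpus and have the following sizes:*

$$\text{addressed: }\ H^{(t)}+m,\qquad\quad\text{gated: }\ O\!\Big(n\max\big\{R^{\ell}/m,\ R^{\lceil k/(2t)\rceil}\big\}\Big).$$

The addressed memory is the macro table. The gated memory groups paths by their midpoint. A record lists $g$ vertices that lead to the midpoint and $g$ vertices reached from it. The first list serves as the key and the second as the value, so $O(g)$ words resolve $g^2$ macro-facts. Appendix A gives the details.

### 3.3 Lower bound for addressed reads

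**Theorem 2 (Macros are optimal).**

*(i) $\mathsf{Suff}_{\rm addr}=\Theta(nR^{\lceil k/t\rceil})$.*

*(ii) If $t\mid k$, $R\to\infty$ and $R^kw=n^{o(1)}$, then*

$$(\alpha-o(1))\,H^{(t)}\le\mathsf{Suff}_{\rm addr}\le(1+o(1))\,H^{(t)}.$$

The proof (Appendices B and C) removes one read at a time, giving up $\ell-1$ hops for each. There are $R^{\ell-1}$ paths of that length into each vertex. They must mostly read different entries, since otherwise the addresses would predict that the paths merge. A random $R^{1-\ell}$ fraction of the memory is therefore likely to serve one of them. After $t$ steps at least one hop remains. The samples then reveal a constant fraction of the last layer, so they must contain $\Omega(nR)$ words.

### 3.4 Lower bound for gated reads

**Theorem 3 (The value of content addressing).**

$$\mathsf{Suff}_{\rm gate}=\Theta\!\Big(n\max\big\{R^{\lceil k/t\rceil}/m,\ R^{\lceil k/(2t)\rceil}\big\}\Big).$$

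A key can attract paths that merge, but it must spend a constant fraction of a word on each merge. This gives the first term. Small subgraphs of a random corpus are sparse, which limits how many paths can benefit from those merges and gives the second term. The proof is in Appendix D.

For $m\le R^{\lfloor\ell/2\rfloor}$, the optimal number of entries is thus $\Theta(H^{(t)}/m^2)$. Larger entries bring no further saving in size. For example, six hops in two addressed reads need $(2+o(1))nR^3$ words at full accuracy, in the regime of Theorem 2(ii). With gated reads the size falls as $nR^3/m$ until it reaches order $nR^2$.

**Corollary 1 (Reads at a given budget).** *Fix an integer $h\ge1$. At size $o(nR^{h+1})$, constant accuracy requires $\lceil k/h\rceil$ addressed reads or $\lceil k/(2h)\rceil$ gated reads. Both counts are attained at size $O(nR^h)$, the second with $m=R^h$.*

*Proof.* With fewer reads, the relevant exponent in Theorem 2 or 3 is at least $h+1$. Theorem 1 gives attainment. □

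In particular, an addressed memory cannot save even one of its $k$ reads until its size is of the order of a full two-hop table.

## 4 Conclusion and Future Work

On the full chain workload, the macro charge is the price of retrieval depth for every addressed encoding. Gating lowers that price by a factor of the order of the entry size, until the exponent has been halved.

The results have three main limits. The leading constant is determined only for addressed reads with $t\mid k$. Condition (1) excludes corpora with about as many relations as entities. Finally, a read selects one entry, so we do not treat softmax attention or layers with many active units, and we make no claim about the transformer conjecture of Anonymous (2027). A natural next case is a corpus whose layers have very different numbers of relations, where a small sample of the memory can already contain a whole layer.

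## A Constructions and remarks deferred from §3

*Proof of Theorem 1.* For the addressed memory, store one endpoint for each block, start vertex and relation string, packing $m$ endpoints per entry. This also proves the gated bound when $m<3$.

Now let $m\ge3$ and consider a block of length $L\le\ell$. Put $a=\lfloor L/2\rfloor$ and $g=\min\{\lfloor m/3\rfloor,R^a\}$. Partition $[R]^a$ and $[R]^{L-a}$ into as few groups of size at most $g$ as possible. For each vertex $z$ at depth $a$ of the block, and each pair $(G,G')$ of groups from the two partitions, make a record containing:

- a one-word label naming the block, $G$ and $G'$;
- for each string in $G$, the vertex from which it leads to $z$;
- for each string in $G'$, the vertex to which it leads from $z$.

There are at most $4nR^L/g^2$ records, each of at most $3g\le m$ words. Pack them whole into entries, which wastes at most a factor of two plus one entry. The size is

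$$O(nR^L/g)=O\big(n\max\{R^L/m,\ R^{\lceil L/2\rceil}\}\big).$$

Suppose the reader is at $u$ and the block's relation string is $ss'$, with $s\in G$ and $s'\in G'$. Exactly one record has the required label and lists $u$ in the position of $s$. Give its entry score one and all other entries score zero. The position of $s'$ in that record holds the next vertex. Summing over blocks and using $\lceil\ell/2\rceil=\lceil k/(2t)\rceil$ proves the bound. □

**Remark 1 (Inner-product gates suffice).** When each entry holds one record, take as its key the $\pm1$ binary codes of its label and start vertices. The probe carries the required label, the code of $u$ in the position of $s$, and zeros elsewhere. The matching record uniquely maximizes the inner product.

**Remark 2 (Untyped corpora).** Suppose the same $R\to\infty$ random bijections of $[n]$ are used at every hop, as in Ravfogel et al. (2026). Then Theorems 2(i) and 3 still hold. The upper bounds follow by unrolling the graph. For the lower bounds, assign disjoint random sets of $\lfloor R/k\rfloor$ relations to the hops. A query from their product is uniform among queries with distinct relations, which have mass $1-o(1)$. Some choice of these sets and of the unused bijections therefore retains accuracy $\alpha-o(1)$, and it leaves a random chain corpus.

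**Remark 3 (Certificates).** The $t$ records read in the gated construction determine the answer by themselves. They form a certificate in the sense of Wang & Yin (2014). For $k=2ht$, $m=R^h$ and $R\to\infty$, size $O(nR^h)$ thus admits certificates of $t$ cells, while Corollary 1 requires $2t$ addressed reads.

**Remark 4 (Pair balance).** Parts (ii) and (iii) of Theorem 2 in Anonymous (2027) assume that queries of mass $\tau$ carry at most $\beta\tau H_k^{\mathcal D}$ fact–slot pairs, for every $\mathcal D$. Applied to the lightest query of the retained set $\mathcal C$, this gives $H_k^{\mathcal D}\ge|\mathcal C|/\beta$. The hypothesis therefore holds only when a flat answer table is within a factor $\beta$ of the best decomposition. On our workload it would require $\beta\ge R^{k-1}/k$.

## B Simulating a memory from a sample

Fix a memory of accuracy at least $\alpha$. We may assume $P\le knR^k$, since otherwise all our lower bounds hold. An entry, its index and a delimiter then take at most $4m$ words. Expectations are over the corpus and over sampling coins independent of it. Set

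$$\rho=1/(R^kw),\qquad\Lambda=(R^kw)^2\le n^{1/10}.$$

**B.1 (Tails).** A *tail at position $p$* is a path from $V_p$ to $V_k$. Write $\mu(A)$ for the density of a set $A$ among the tails at its position. A tail $z$ at position $p+b$ has exactly $R^b$ *extensions* at position $p$, namely the tails that end in $z$.

For a set $X$ of facts, put $x(X)=|X|/(nR)$. Since relations are bijections, a uniform tail uses a uniform fact in each of its layers. At most an $x(X)$ fraction of tails therefore meet $X$.

**B.2 (Runs).** A *run* has $t$ steps. It publishes some entries and maintains a simulated state for every query. These states are computable from the coins and the published data. Each step has two parts.

*Screening.* For an addressed memory, let $Q(c)$ be the set of queries whose simulated state addresses entry $c$. For a gated memory, first publish each entry independently with probability $\rho$. Then let $Q(c)$ be the set of queries at whose simulated state $c$ outranks all the entries just published.

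In either case, publish every entry with $|Q(c)|>\Lambda$, together with its index. Entries not published in this screening are *light*.

The set $Q(c)$ is computable from the published data and the index and content of $c$. In the addressed case the content is not needed. In the gated case, the expected number of entries ranked above the best sampled one is at most $1/\rho$ for each query. So in both cases $\mathbb E\sum_c|Q(c)|\le nR^k/\rho$, and at most $n/w$ entries exceed $\Lambda$ in expectation. Screening therefore costs $O(n)$ bits in expectation, which is $o(nR)$ words.

*Sampling.* Publish each entry independently with a chosen probability $\pi$. The coins specify the indices, so the expected cost is $\pi P$ words. Advance each simulated state using the best entry published in this step, or a fixed dummy if there is none.

A query is *tracked* after $i$ steps if the memory answers it correctly and its simulated state equals its true state after $i$ reads. A tail is *live* if it is the tail of a tracked query. Each live tail is represented by its lexicographically first such query. Its *next entry* is the entry that this representative truly reads next.

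We use two consequences of these definitions. If the next entry is published in the coming step, the representative stays tracked. If the next entry $c$ is light, the representative belongs to $Q(c)$.

**B.3 (Facts that a run reveals).** Order the facts by layer, and lexicographically within each layer. At a given step, $e$ is a *merge fact* of a light entry $c$ if some earlier fact $e'$ has the same target, and each of $e,e'$ lies on the path of a query in $Q(c)$. An *answer fact* is the last fact of a query that is tracked after all $t$ steps.

**Lemma 1 (Compression).** *Consider a bounded number of runs, possibly stopped after a screening, that together publish at most $\beta nR$ words in expectation.*

*(a) Let $X$ consist of all answer facts and, if the memory is addressed, all merge facts. Then $\mathbb E\,x(X)\le2\beta+o(1)$. If $R^kw=n^{o(1)}$, the factor $2$ can be replaced by $1+o(1)$.*

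*(b) For each step of a gated memory there is a set $X$, determined before that step's sampling, with $\mathbb E\,x(X)\le2\beta+o(1)$, such that every light entry has fewer than $20m$ merge facts outside $X$.*

*Proof.* Given the coins, we encode the corpus by the published data, a bitmap of $X$, the targets of all facts outside $X$, and hints totalling at most $\theta|X|+O(1)$ words. The decoder recovers the targets in order. The expected length in words is at most

$$\beta nR+knR-(1-\theta)\,\mathbb E|X|+o(nR).$$

The corpus has entropy $kR\log n!$ bits, which is $knR-o(nR)$ words. Hence

$$(1-\theta)\,\mathbb E\,x(X)\le\beta+o(1).\tag{2}$$

It remains to give the hints. On reaching a fact $e$, the decoder knows all earlier layers. By inverting them, it can recover any query through $e$ from that query's relation string.

(a) For an answer fact, give the run and the relation string of a tracked query through it. The simulated output is the target.

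For an addressed merge fact $e$, give the run, the step, and the relation string of a query in $Q(c)$ through $e$. These determine $c$ and hence $Q(c)$. Also give the rank in $Q(c)$ of a query through $e'$. The decoder follows that query through the earlier layers to identify $e'$, and copies its known target.

Each hint takes at most $2\log\Lambda+O(1)$ bits. Thus $\theta\le1/5+o(1)$, and $\theta=o(1)$ when $R^kw=n^{o(1)}$.

(b) Start with $X$ empty and scan the light entries. Whenever an entry has at least $20m$ merge facts outside $X$, add them to $X$ and record the entry's index and content. For each added fact $e$, also record its layer and the ranks in $Q(c)$ of queries through $e$ and $e'$.

From each recorded entry the decoder computes $Q(c)$. At the start of each layer it identifies that layer's pairs $(e,e')$, and it then copies targets as before. The recorded entries cost at most $4m/(20m)=1/5$ of a word per added fact. So $\theta\le2/5+o(1)$, and (2) gives the claim. □

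**B.4 (Advancing along the path).** Call a set $B$ of live tails at position $p$ *$(b,D)$-spread* if, for each tail $z$ at position $p+b$ and each light entry $c$, at most $D$ extensions of $z$ in $B$ have next entry $c$.

**Lemma 2 (Advance).** *Let $B$ be $(b,D)$-spread and chosen before the step's sampling. If a fraction $a$ of the extensions of $z$ lie in $B$, then $z$ is live after the step with conditional probability at least $1-\exp(-\pi aR^b/D)$. For $\pi=\min\{1,D/R^b\}$, the probability is at least $a/2$.*

*Proof.* If one of these extensions has a next entry that is not light, then $z$ is live. Otherwise they have at least $aR^b/D$ distinct next entries, and sampling any one of them suffices. The last claim is immediate when $\pi=1$. Otherwise it follows from $1-e^{-a}\ge a/2$. □

Suppose now that $tb\le k-1$ and that every step uses $\pi=\min\{1,D/R^b\}$. Lemma 1 then applies with

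$$\beta=\frac{tDP}{nR^{b+1}}+o(1).\tag{3}$$

Suppose also that, in each step $i$, deleting tails of expected density at most $\lambda$ makes the live tails at position $(i-1)b$ a $(b,D)$-spread set. Let $a_i$ be the expected live density at position $ib$ after step $i$. Then $a_0\ge\alpha$, and Lemma 2 gives $a_i\ge(a_{i-1}-\lambda)/2$. Because $tb<k$, every tail counted by $a_t$ contains an answer fact. Lemma 1(a) therefore yields

$$\alpha2^{-t}\le\lambda+2\beta+o(1).\tag{4}$$

## C Proof of Theorem 2

The upper bounds are in Theorem 1.

**C.1 (Merging tails read different entries).** Let two distinct live tails at position $p$ extend the same tail at position $p'$, and suppose they have the same light next entry. In the last layer where their facts differ, those facts have the same target. One of the two tails therefore contains a merge fact in layers $p+1,\dots,p'$.

Consequently, deleting the tails that contain a merge fact in layers $p+1,\dots,p+b$ leaves a $(b,1)$-spread set.

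**C.2 (The exponent).** Take $b=\ell-1$ and $D=1$, so that $tb\le k-1$. By C.1 and Lemma 1(a), we may take $\lambda=2\beta+o(1)$. Equations (3) and (4) give

$$\alpha2^{-t}\le\frac{4tP}{nR^\ell}+o(1).$$

This proves (i).

**C.3 (The leading constant).** Let $k=\ell t$ and $\sigma=P/(nR^\ell)$. We must show $\sigma\ge\alpha t-o(1)$, so we may assume $\sigma\le t$. The plan is to show that a single sample reveals facts in each of $t$ disjoint groups of layers.

Fix $\delta\in(0,1)$ and draw one sample $\mathcal S$ of entries at rate $\pi_*=\delta R^{1-\ell}$. Perform $t$ runs. Run $i$ uses $\mathcal S$ in step $i$, where we advance $\ell-1$ positions. Each of its other steps is *ordinary*: it uses a fresh sample at rate $R^{1/2-\ell}$ and advances $\ell$ positions. Every run ends at position $k-1$. Within a run, the samples are independent.

The sample $\mathcal S$ is published only once, and all other publications cost $o(nR)$ words. Let $X$ contain the merge and answer facts of all runs. Lemma 1(a) gives

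$$\mathbb E\,x(X)\le\delta\sigma+o(1).\tag{5}$$

Let $I_i=\{i\ell,\dots,(i+1)\ell-1\}$ for $i<t$, and let $I_t=\{k\}$. Let $x_i$ be the contribution of the layers in $I_i$ to $\mathbb E\,x(X)$. We use run $i$ to bound $x_i$ from below.

*Step 1 (before $\mathcal S$).* By Lemma 2 and concavity, an ordinary step retains a $1-e^{-\sqrt R}$ fraction of the expected density left after the deletion in C.1.

Up to and including the screening of step $i$, run $i$ has published $o(nR)$ words in expectation. Apply Lemma 1(a) to this stopped run. All its merge facts together have $\mathbb E\,x=o(1)$.

Let $B$ be the set of tails at position $(i-1)\ell$ that are live after $i-1$ steps and contain no merge fact of step $i$ in any layer. It follows that $\mathbb E\,\mu(B)\ge\alpha-o(1)$.

*Step 2 (using $\mathcal S$).* Condition on the corpus and on the earlier coins of run $i$. If a tail in $B$ has a light next entry, *select* it when that entry lies in $\mathcal S$. Select each other tail in $B$ by a private coin of bias $\pi_*$. By C.1, the tails of $B$ that end in any one given tail are selected independently.

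Let $A$ be the set of tails at position $i\ell-1$ with a selected extension. These tails are live after step $i$. A tail with a fraction $a$ of its extensions in $B$ belongs to $A$ with probability

$$1-(1-\pi_*)^{aR^{\ell-1}}\in\big[(1-e^{-\delta})a,\ \delta\big].$$

Hence $\mathbb E\,\mu(A)\ge(1-e^{-\delta})\alpha-o(1)$. If $i=t$, then $A$ consists of answer facts, and $x_t$ is at least this large.

*Step 3 (after $\mathcal S$, for $i<t$).* For a tail $z$ at position $(i+1)\ell-1$, let $a(z)$ be the fraction of its extensions that lie in $A$. By Step 2, this is an average of $R^\ell$ conditionally independent indicators, each with mean at most $\delta$. Thus

$$\mathbb E\,(a(z)-\delta)^+\le R^{-\ell/2}.$$

Delete from $A$ the tails that contain a merge fact of step $i+1$ in the layers $I_i$. This removes expected density at most $x_i$ and leaves an $(\ell,1)$-spread set. Let $a^\circ(z)\le a(z)$ be the remaining fraction. By Lemma 2 and concavity, $z$ is live after step $i+1$ with probability at least

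$$1-e^{-\sqrt R\,a^\circ(z)}\ \ge\ \big(1-e^{-\delta\sqrt R}\big)\,\frac{\min\{a^\circ(z),\delta\}}{\delta}.$$

Since $\min\{a^\circ,\delta\}\ge a^\circ-(a-\delta)^+$, the expected live density is now at least

$$\frac{(1-e^{-\delta})\alpha-x_i}{\delta}-o(1).\tag{6}$$

Each remaining step loses expected density at most $\mathbb E\,x(X)+o(1)$. The final live tails are answer facts, so their expected density is at most $\mathbb E\,x(X)$. By (5), the quantity (6) is therefore at most $t\delta\sigma+o(1)\le t^2\delta+o(1)$.

*Step 4 (summing).* For every $i\le t$ we have shown

$$x_i\ge(1-e^{-\delta})\alpha-t^2\delta^2-o(1).$$

The groups $I_i$ are disjoint, so (5) gives

$$\delta\sigma\ge t(1-e^{-\delta})\alpha-t^3\delta^2-o(1).$$

Divide by $\delta$, let $n\to\infty$, and then let $\delta\to0$. This gives $\liminf\sigma\ge\alpha t$ and proves (ii). □

## D Proof of Theorem 3

The upper bound is in Theorem 1. We apply (3) and (4) twice, once for each term.

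**D.1 (The subgraph served by an entry).** In a step from position $p$ to $p+b$, take $X$ from Lemma 1(b) and delete the live tails that meet it. The expected loss is at most $2\beta+o(1)$.

Call the first $b$ facts of a tail its *segment*. For a light entry $c$, let $\Gamma_c$ be the union of the segments of the remaining tails with next entry $c$. Their representatives lie in $Q(c)$, so $\Gamma_c$ has at most $(k+1)\Lambda\le\sqrt n$ vertices.

At each vertex of $\Gamma_c$, every incoming fact except the earliest is a merge fact of $c$ outside $X$. Hence

$$\sum_{v\in\Gamma_c}\big(\operatorname{indeg}_{\Gamma_c}(v)-1\big)^+<20m.\tag{7}$$

**D.2 (The term $nR^\ell/m$).** Take $b=\ell-1$ and $D=20m$. Call a vertex *tangled* if two distinct paths lead to it from a common vertex.

Trace two distinct relation strings of equal length backward from a fixed vertex. In the lowest layer where they differ, they use independent bijections, so they reach the same head with probability $1/n$. Below that layer they use the same bijections, which preserve equality and inequality. A vertex is therefore tangled with probability at most $kR^{2k}/n=o(1)$.

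Delete the tails whose vertex at position $p+b$ is tangled, at an expected cost of $o(1)$. The paths into an untangled vertex form a tree. The segments in $\Gamma_c$ that end there correspond to the leaves of a subtree, and by (7) there are at most $20m$ of them.

The remaining set is thus $(b,20m)$-spread, with $\lambda=2\beta+o(1)$. Equations (3) and (4) give $P=\Omega(nR^\ell/m)$.

**D.3 (Small subgraphs are sparse).** With probability $1-o(1)$, every set of $s$ vertices with $1\le s\le\sqrt n$ spans fewer than $2s$ facts.

To see this, choose the set and $2s$ facts with heads in it, and reveal their targets in turn. Each target falls in the set with conditional probability at most $s/(n-2s)\le2s/n$. The failure probability is at most

$$\sum_{1\le s\le\sqrt n}\binom{(k+1)n}{s}\binom{sR}{2s}\Big(\frac{2s}{n}\Big)^{2s}\le\sum_{1\le s\le\sqrt n}\Big(\frac{e^3(k+1)R^2s}{n}\Big)^s=o(1).$$

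On the failure event we delete all tails. Otherwise, every nonempty subgraph of $\Gamma_c$ has a vertex of total degree at most $3$. Remove such vertices one at a time, and let each *own* the facts removed with it. Every fact of $\Gamma_c$ is then owned by its head or its target, and no vertex owns more than three.

**D.4 (The term $nR^{\lceil k/(2t)\rceil}$).** Put $j=\lceil k/(2t)\rceil-1$, $b=2j$ and $D=6^{2j}R^j$. Then $tb\le k-1$. If $j=0$, every set of live tails is $(b,D)$-spread and we may take $\lambda=0$. Assume $j\ge1$, and make the deletions of D.1 and D.3.

Call a connected component of $\Gamma_c$ *merging* if it has a vertex of in-degree at least two. In any other component, at most one segment ends at each vertex.

Consider a merging component with $u$ start vertices, and let $d\ge1$ be its contribution to (7). The start vertices are exactly its vertices of in-degree zero. Connectivity gives

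$$d=\#\text{facts}-(\#\text{vertices}-u)\ge u-1,$$

so $u\le2d$. By (7), the merging components of $\Gamma_c$ together have fewer than $40m$ start vertices.

Call a segment *forward* if at least $j+1$ of its $2j$ facts are owned by their heads. There are $2^{2j}$ ownership patterns, and we count each kind of segment in its own direction.

- Trace a forward segment from its start. Each head-owned fact has at most $3$ choices, and each of the at most $j-1$ others has at most $R$. So at most $6^{2j}R^{j-1}$ forward segments leave any start vertex.
- Trace any other segment backward from its end. Each target-owned fact has at most $3$ choices, and each of the at most $j$ others has at most $R$. So at most $D$ such segments end at any vertex.

For each light entry $c$, delete the tails with next entry $c$ whose segment is forward and lies in a merging component. The remaining set is $(b,D)$-spread. Each segment accounts for tails of density $1/(nR^{2j})$, so this deletion removes density at most

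$$\frac{M\cdot40m\cdot6^{2j}R^{j-1}}{nR^{2j}}=O\Big(\frac{P}{nR^{j+1}}\Big).$$

By (3), both $\beta$ and $\lambda$ are therefore $O(P/(nR^{j+1}))+o(1)$, and the same holds when $j=0$. Equation (4) gives $P=\Omega(nR^{j+1})=\Omega(nR^{\lceil k/(2t)\rceil})$. Together with D.2, this proves the theorem. □
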